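# Do Owen Tiers Settle? An Impossibility Theorem and Sharp Hysteresis for Value-Based Reassignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A tiered federated system can score its clients by the Owen value of the current tiers and then sort the tiers by those scores. We ask whether this loop has a resting point: a tiering that agrees with the ranking it generates. For any fixed game with equal tiers, we prove that one exists for all private client qualities if and only if the Owen value equals the Shapley value at every tiering. The obstruction extends to every score that gives the top tier no average premium, provided interior tiers hold at least three clients. We then study hysteresis, which promotes a client only if it leads by a margin. With $n$ clients in equal tiers, the margin must be at least the root-mean-square Owen–Shapley gap divided by $\sqrt n$, and this order is tight. For two tiers, we give the critical margin exactly, in terms of single swaps, and prove termination at that margin. For any fixed number of three or more equal tiers, the same formula can fail by a factor of order $\sqrt n$, which is tight up to $\sqrt{\log n}$.

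## 1 Introduction

Heterogeneous federated learning places clients in tiers that train submodels of different sizes. SNOWFL (Anonymous) fills these tiers by merit. It computes Owen-style values with the tiers as coalitions, sorts the clients, and cuts the sorted list into new tiers of fixed capacity. The tiers thus determine the values, and the values determine the tiers.

The analysis of regrouping in SNOWFL assumes that tiers eventually split into singletons. With fixed capacities this does not happen, and it is unclear whether reassignment can stop at all.

A small example shows the difficulty. Three clients hold the same data item, worth 12, and a fourth holds nothing. However they are put into two tiers of two, the Owen values are $(3,3)$ in one tier and $(6,0)$ in the other. Neither tier can be ranked above the other.

We show that this failure is the rule, and we measure the cost of preventing it. Our contributions are:

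- **An impossibility theorem.** Unless it favors the top tier on average, a score guarantees a resting point only if its comparisons ignore the tiers. The score need not be linear, symmetric or efficient.
- **An exact remedy for two tiers.** We determine the least promotion margin that makes swaps based on the Owen value terminate.
- **Bounds for more tiers.** We bound the margin below by the Owen–Shapley gap, and find its worst-case ratio to the single-swap bound up to a logarithmic factor.

## 2 Related Work

### 2.1 Owen Values and Stable Coalition Structures

Owen (1977) extended the Shapley value to partitioned player sets. Averaging over partitions with given block sizes returns the Shapley value (López & Saboya, 2009). Hart & Kurz (1983), Vidal-Puga (2005) and Abe (2022) study stability when players may leave or form coalitions to raise their payoffs. Here a server assigns the seats, and stability means agreement with a ranking. We know of no earlier study of this condition for the Owen value.

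### 2.2 Rules That Guarantee Stability

The closest results in form characterize the rules that guarantee a stable outcome in every environment. Pycia (2012) obtains pairwise alignment for core-stable coalition structures. Chen et al. (2010) and Gopalakrishnan et al. (2014) obtain generalized weighted Shapley values for Nash equilibria in cost sharing. Those rules let payoffs depend on one's partners. Under sorting without a premium, we show that no such dependence survives, apart from a shift common to all clients.

### 2.3 Potentials, Rigidity and Purification

Our two-tier result uses the potential of Hart & Mas-Colell (1989). The averaging step in Appendix A parallels the use of a positive stress in tensegrity theory (Roth & Whiteley, 1981). Our many-tier bounds adapt the self-purification of Kalai (2004) and the Lipschitz-game bounds of Azrieli & Shmaya (2013), including their mass matching-pennies construction. The new steps there are to derive a Lipschitz bound from swaps alone and to realize matching pennies with Owen values.

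## 3 Preliminaries

### 3.1 Client Valuation

Let $N=\{1,\dots,n\}$ with $n\ge3$. Fix $G\ge2$ positive capacities $C_1,\dots,C_G$ summing to $n$. A *tiering* $P=(P_1,\dots,P_G)$ is an ordered partition with $|P_g|=C_g$, and tier 1 is the highest. *Equal tiers* means $C_g=m\ge2$ for all $g$. We write $S+i$ and $S-i$ for insertion and deletion, and $\theta(S)=\sum_{i\in S}\theta_i$.

A game is a function $v:2^N\to\mathbb R$ with $v(\varnothing)=0$. The Shapley value $\phi_i$ is the mean marginal contribution of $i$ over all orders. The Owen value $\mathrm{Ow}_i(v,P)$ is the mean over *compatible* orders, those in which each tier is contiguous. We use four standard facts.

- **(O1)** The Owen value ignores tier labels and sums to $v(N)$. Its tier totals are the Shapley values of the quotient game, whose players are the tiers.
- **(O2)** Its mean over all tierings is $\phi$, since a random compatible order of a random tiering is uniform.
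- **(O3)** It is *covariant*: $\mathrm{Ow}(v+\theta,P)=\mathrm{Ow}(v,P)+\theta$.
- **(O4)** Put $\bar v(S)=\tfrac12[v(S)+v(N)-v(N\setminus S)]$. A marginal contribution in $\bar v$ is the mean of those in $v$ under an order and its reverse. Hence $\mathrm{Ow}(v,P)=\mathrm{Ow}(\bar v,P)$.

Write $[i\sim j]$ for the indicator that $i$ and $j$ share a tier. In a random compatible order, the probability that $i$ is first among $i,j,k$ is

$$\tfrac13+\tfrac1{12}\big(2[j\sim k]-[i\sim j]-[i\sim k]\big).\tag{1}$$

Indeed, it is $1/2$ if only $j,k$ share a tier, $1/4$ if $i$ shares a tier with exactly one of them, and $1/3$ otherwise. The probability of being last is the same.

### 3.2 Consistent Tiers

A *score* is any map $\psi$ from tierings to $\mathbb R^n$. Given *qualities* $\theta\in\mathbb R^n$, client $i$ is ranked by

$$s_i(P)=\theta_i+\psi_i(P).$$

The *Owen score* of $v$ is $\psi=\mathrm{Ow}(v,\cdot)$. By (O3), $s$ is then the Owen value after each client $i$ receives private data worth $\theta_i$.

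A tiering is *$b$-consistent* if $s_i(P)\ge s_j(P)-b$ whenever $i$ is in a higher tier than $j$. It is *consistent* if it is $0$-consistent. The *critical margin* $b^*(\psi)$ is the least $b\ge0$ such that every $\theta$ admits a $b$-consistent tiering.

If $b^*>0$, an open set of qualities admits no consistent tiering. Adding a constant makes these qualities positive. For them, sorting changes the tiers infinitely often, whatever the start and the tie-breaking. Moving averages do not help: if the tiering stayed at $P$, the averaged scores would tend to $s(P)$, and $P$ would be consistent.

## 4 Methodology and Results

### 4.1 Overview

Let $P^{ij}$ be $P$ with clients $i$ and $j$ exchanged. Define

$$D_{ij}(P)=\psi_i(P)-\psi_j(P),\qquad d_{ij}(P)=D_{ij}(P)-D_{ij}(P^{ij}),\qquad \delta=\max_{P,i,j}|d_{ij}(P)|.$$

We call $d_{ij}$ the *swap defect*. If $i$ sits one tier above $j$, a negative defect means that holding the better seat hurts in their comparison. Part I shows when instability is unavoidable, and Part II turns defects into margins.

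### 4.2 Part I: Exact Consistency

**General scores.** Call $\psi$ *tier-free* if every $D_{ij}$ is independent of $P$. Let $\mu_g$ be the mean of $\psi_i(P)$ over uniform $P$ and uniform $i\in P_g$. If $\mu_1\le\mu_G$ and interior tiers hold at least three clients, Theorem A.5 gives

$$b^*(\psi)=0\iff\psi\text{ is tier-free}.$$

**Other within-tier splits.** SNOWFL keeps the tier-level Shapley value and designs its own split inside tiers. No covariant split, linear or not, can guarantee consistency for equal tiers of at least three clients (Corollary A.6).

**All capacities.** The Owen score has $b^*=0$ for every capacity vector exactly when $\bar v$ is additive (Corollary A.7).

### 4.3 Part II: Hysteresis

**The margin controls the Owen–Shapley gap.** For equal tiers, let $\Delta^2=\frac1n\mathbb E_P\|\mathrm{Ow}(v,P)-\phi\|_2^2$. Theorem B.2 gives

$$b^*\ge\frac\delta2\ge\frac{\Delta}{\sqrt{n-m}}.\tag{2}$$

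In particular, $b^*=0$ if and only if the Owen and Shapley values agree at every tiering.

**Two tiers.** For every game and any two capacities, Theorem B.4 gives

$$b^*=\tfrac12\max\Big\{0,\ \max_{P,\ i\in P_1,\ j\in P_2}\big(-d_{ij}(P)\big)\Big\}.\tag{3}$$

For equal tiers this is $\delta/2$. Algorithm 1 always halts exactly when $b\ge b^*$.

---

**Algorithm 1** Two-tier reassignment with hysteresis

**Require:** a tiering $P$ and a margin $b\ge0$.

1. **while** some $i\in P_1$ and $j\in P_2$ have $s_j(P)>s_i(P)+b$, exchange any one such pair and recompute the scores.
2. **return** $P$.

---

**Three or more tiers.** For equal tiers with $G,m\ge3$, Theorem B.6 gives

$$\frac{\sqrt m}{440}\ \le\ \sup_{v:\ \delta>0}\frac{b^*}{\delta}\ \le\ 22(G-1)\sqrt{n\ln n}.\tag{4}$$

## 5 Examples

Both examples use equal tiers and are computed exactly.

### 5.1 A coverage game with heavy turnover

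Instability can involve a fixed fraction of all clients. Put $q_i=i/n$. Let each triple $\{i,j,k\}$ share an item worth $\frac{12}{m(n-1)}(q_i+q_j+q_k)$, and let $v(S)$ be the total worth of the items held by some member of $S$.

Let $B$ be the tier of $i$. Summing over pairs $\{j,k\}\subseteq N-i$, and omitting terms that do not depend on $P$,

$$\sum[j\sim k](q_i+q_j+q_k)=-q(B),\qquad \sum\big([i\sim j]+[i\sim k]\big)(q_i+q_j+q_k)=(n-3)\,q(B).$$

By (1), $\mathrm{Ow}_i=y_i-q(B)/m$ for a fixed vector $y$. Add private items worth $q_i-y_i+\max_jy_j$. All marginal contributions are then $O(G)$, and up to a common constant $s_i=q_i-q(B)/m$.

Within a tier these numbers lie in $[-1,1]$, sum to zero, and are at least $1/n$ apart. Their positive parts therefore sum to at least $\lfloor m^2/4\rfloor/(2n)\ge3m/(32G)$. So at least $m/(16G)$ of them exceed $1/(32G)$, and likewise at least $m/(16G)$ lie below $-1/(32G)$.

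Now compare the top and bottom tiers. *Every* tiering has at least $n/(16G^2)$ disjoint pairs misranked by more than $1/(16G)$, so every re-sort moves at least that many clients.

### 5.2 Twin games

Take $3k$ disjoint pairs of clients, named $x_r,y_r,z_r$ for $r\in\mathbb Z_k$. A pair $a$ has members $a^+$ and $a^-$. Put $\xi_a(S)=\mathbb I\{a^+\in S\}-\mathbb I\{a^-\in S\}$. For a $k\times k$ sign matrix $H$, define

$$v_H=\sum_{r,t}H_{rt}\,\xi_{x_r}\xi_{y_t}\xi_{z_{r+t}}.$$

If $a^+\in P_g$ and $a^-\in P_h$, put $u_a=e_g-e_h\in\mathbb R^G$. Expanding the products and applying (1) gives

$$\mathrm{Ow}_{x_r^\pm}=\pm\tfrac16\sum_tH_{rt}\langle u_{y_t},u_{z_{r+t}}\rangle,\tag{5}$$

with symmetric formulas for the other pairs. Any remaining clients receive zero, and $\phi=0$.

Two pairs occur together in at most one term. Exchanging $i$ and $j$ therefore changes each of their two values by at most $1/3$, so $\delta\le2/3$.

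**Tightness of (2).** Take $G=2$ and $n=6k$. Exchanging the members of $y_t$ negates exactly one term of (5), so the terms are uncorrelated. Each inner product has second moment $4\cdot\frac m{n-1}\cdot\frac{m-1}{n-3}>1$. Thus $\Delta^2\ge k/36$, and (3) yields $b^*\le\frac13\le\sqrt{12}\,\Delta/\sqrt{n-m}$.

## 6 Conclusion

With equal tiers, sorting by the Owen value is guaranteed a resting point only when the tiers have no effect on the value. Hysteresis restores one. For two tiers, single swaps determine the required margin exactly. From three tiers on, interactions between different boundaries can raise it by a factor of order $\sqrt n$.

**Limitations and future work.** We hold the game fixed across rounds and let qualities enter additively. This is the general-utility Owen model of SNOWFL's Appendix A. Its implementation uses an additive per-round utility and a softmax split that is not covariant, and we make no claim about its experiments. For three or more tiers, the upper bound in (4) proves existence but not termination. The factor $\sqrt{\ln n}$ and the dependence on $G$ in (4) remain open.

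## A Impossibility of Guaranteed Consistency

**Plain-language summary.** Large quality differences let us test two or three clients at a time. The two-client test shows that a better seat can never hurt. Without an average premium, it can then never help. The three-client test turns this into independence from the whole tiering.

**Standing notation.** A *boundary swap at $g$* is a triple $(P,i,j)$ with $i\in P_g$ and $j\in P_{g+1}$. A list of all clients defines a tiering when cut into consecutive segments of lengths $C_1,\dots,C_G$.

### A.1 Assumptions

**Assumption A.1** (No premium). $\mu_1\le\mu_G$.

*Comment.* With equal tiers, this holds for every score that ignores tier labels.

**Assumption A.2** (Interior capacities). $C_g\ge3$ for $1<g<G$.

### A.2 Two basic lemmas

**Lemma A.3** (Pinning). *Fix $b\ge0$, qualities, and an ordered partition of $N$ into classes. One can add a constant to the qualities in each class so that every $b$-consistent tiering comes from a list in which the classes appear in order.*

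*Proof.* Choose the constants so that, in every tiering, each client outscores all members of later classes by more than $b$. A $b$-consistent tiering then never places a member of a later class above a member of an earlier one. List its clients by tier, and by class within each tier. ∎

Given $P$ and $F\subseteq P_g\cup P_{g+1}$, we *free $F$* by using the classes

$$P_1,\dots,P_{g-1},\ P_g\setminus F,\ F,\ P_{g+1}\setminus F,\ P_{g+2},\dots,P_G.$$

Every $b$-consistent tiering then agrees with $P$ outside $F$. Quality differences inside $F$ remain arbitrary.

**Lemma A.4** (Two-client test).

1. *Every boundary swap satisfies $b^*\ge-d_{ij}(P)/2$.*
2. *The mean defect over boundary swaps at $g$ is $2(\mu_g-\mu_{g+1})$.*
3. *An Owen score with equal tiers satisfies $b^*\ge\delta/2$.*

*Proof.* Free $\{i,j\}$ with $b=b^*$, and set $\theta_i-\theta_j=-\frac12[D_{ij}(P)+D_{ij}(P^{ij})]$. In both candidates, $P$ and $P^{ij}$, the higher of the two clients leads by $d_{ij}(P)/2$. This proves part 1.

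The map $(P,i,j)\mapsto(P^{ij},j,i)$ permutes the boundary swaps at $g$, and $d_{ij}(P)=D_{ij}(P)+D_{ji}(P^{ij})$. This proves part 2.

With equal tiers, any two tiers can be relabelled 1 and 2, in either order. So both $d_{ij}$ and $d_{ji}=-d_{ij}$ are defects of boundary swaps, and part 3 follows. ∎

### A.3 Main impossibility theorem

**Theorem A.5.** *Under Assumptions A.1 and A.2, $b^*(\psi)=0$ if and only if $\psi$ is tier-free.*

*Proof.* If $\psi$ is tier-free, sorting by $\theta+\psi(P_0)$ for any fixed $P_0$ gives a consistent tiering. Conversely, assume $b^*=0$.

*Step 1: boundary defects vanish.* By Lemma A.4 they are nonnegative, so $\mu_1\ge\dots\ge\mu_G$. Assumption A.1 forces equality throughout. The defects at each boundary are therefore nonnegative with mean zero.

*Step 2: for $i,j\in U=P_g\cup P_{g+1}$, permuting $U$ preserves $D_{ij}$.* Take distinct $i,j,k\in U$, not all in one tier, and free them. There are three candidates $Q^i,Q^j,Q^k$, named for the client separated from the other two. By Step 1 we may define

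$$t_{ij}=D_{ij}(Q^i)=D_{ij}(Q^j),$$

and similarly $t_{jk}$ and $t_{ki}$. Let $c=t_{ij}+t_{jk}+t_{ki}$, and choose qualities with

$$\theta_i-\theta_j+t_{ij}=\theta_j-\theta_k+t_{jk}=\theta_k-\theta_i+t_{ki}=c/3.$$

In $Q^i$ we have $s_k-s_i=s_i-s_j=c/3$. If $c\ne0$, then $i$ scores strictly between two members of another tier, so $Q^i$ is inconsistent. The same holds for $Q^j$ and $Q^k$. Hence $c=0$, and

$$D_{ij}(Q^k)=-t_{ki}-t_{jk}=t_{ij}.$$

Together with Step 1, this shows that exchanging $i$ with any member of $U$ preserves $D_{ij}$. These exchanges generate all permutations of $U$. For $G=2$ the proof is complete.

*Step 3: transport across tiers.* Let $G\ge3$, so that $n\ge5$. By Assumption A.2, four consecutive positions of a list meet at most two tiers. By Step 2, permuting four consecutive positions that contain $i$ and $j$ preserves $D_{ij}$.

When $i$ and $j$ are adjacent, such moves can reverse the pair, slide it along the list, and transpose two other clients next to it. They therefore connect all lists in which $i$ and $j$ are adjacent. So $D_{ij}$ takes a single value $a_{ij}$ on these lists.

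Placing $i,j,k$ consecutively and applying Step 2 again gives $a_{ij}+a_{jk}=a_{ik}$. Telescoping along any list now gives $D_{ij}(P)=a_{ij}$ for every $P$. ∎

### A.4 Link to Owen valuation

**Corollary A.6** (No within-tier repair). *Take equal tiers with $m\ge3$, and let $v(S)=\mathbb I\{S\cap\{1,2,3\}\ne\varnothing\}$. Every score whose tier totals are the quotient-game Shapley values of $v$ has $b^*>0$.*

*Proof.* Every $\mu_g$ equals $1/n$. If $b^*=0$, the score is tier-free and sums to 1, so it is a constant vector $y$.

Suppose a tier contains $1,2,3$ but not $4$. Exchanging 3 and 4 lowers its total from $1$ to $1/2$, so $y_3-y_4=1/2$. Suppose instead that one tier contains $1,3$ and another contains $2,4$. The same exchange leaves both totals at $1/2$, so $y_3=y_4$. This is a contradiction. ∎

**Corollary A.7** (All capacities). *The Owen score of $v$ has $b^*=0$ for every capacity vector if and only if $\bar v$ is additive.*

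*Proof.* If $\bar v$ is additive, the score is constant by (O4). For the converse, fix $0<k<n$. The capacities $(k,n-k)$ and $(n-k,k)$ have opposite values of $\mu_1-\mu_2$, so Theorem A.5 applies to one of them. By (O1) and (O2), the Owen value then equals $\phi$ on all these tierings. In a two-tier partition, the total of a tier $S$ is $\bar v(S)$. Hence $\bar v(S)=\phi(S)$ whenever $|S|=k$. ∎

*Remark A.8* (The assumptions cannot be dropped). Adding a large enough bonus per tier level to any score makes sorting by $\theta$ consistent, so Assumption A.1 is needed.

Theorem A.5 also fails for capacities $(2,2,2)$. Split the six clients into three pairs and put $\chi=\xi_1\xi_2\xi_3$, as in Section 5.2. Then $\chi(N\setminus T)=-\chi(T)$ for triples $T$, and $\sum_{i\notin R}\chi(R+i)=0$ for two-element sets $R$. For $P=(A,B,C)$, define

$$\psi_i=\chi(C+i)\ \text{ on }A\cup B,\qquad \psi_i=\chi(A+i)-\sum_{j\in B}\chi(A+j)\ \text{ on }B\cup C.$$

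The formulas agree on $B$, all $\mu_g$ vanish, and $\psi$ is not tier-free. The two identities for $\chi$ give

$$\theta(A)-\theta(C)+\sum_{i\in A}\chi(C+i)=\theta(A)-\theta(C)-\sum_{i\in C}\chi(A+i).$$

Take a tiering that maximizes this quantity. The left side shows that $A$ ranks above $B$, and the right side shows that $B$ ranks above $C$. So $b^*=0$.

## B The Critical Margin of the Owen Value

**Plain-language summary.** Swap defects cannot all be small unless the Owen value is close to the Shapley value. Between two tiers, score differences follow a potential up to half a defect. With three tiers, the two boundaries can work against each other.

**Roadmap.** Section B.1 proves (2), Section B.2 proves (3), and Section B.3 proves (4). Throughout, $\psi$ is an Owen score.

### B.1 Defects control the Owen–Shapley gap

We use three classical facts about the irreducible representations $S^\lambda$ of the symmetric group (Fulton & Harris, 1991, Lecture 4).

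- The sum of all transpositions acts on $S^\lambda$ as the scalar $c(\lambda)$, the total content of the diagram. The content of a box is its column index minus its row index.
- Each constituent of $S^\lambda\otimes\mathbb R^n=\mathrm{Ind}\,\mathrm{Res}\,S^\lambda$ arises by removing one box and adding one box.
- The hook representations are $\Lambda^kW$, where $W\subset\mathbb R^n$ is the sum-zero subspace.

Let $V$ be the space of mean-zero functions on unordered partitions into equal tiers, with inner product $\mathbb E[fg]$. The next lemma is known (see Giannelli, 2013), and we include a short proof.

**Lemma B.1.** *$V$ contains no hook representation.*

*Proof.* The action on partitions is transitive, so $V$ has no trivial constituent. If $\Lambda^kW$ occurred with $k\ge1$, Frobenius reciprocity would give a nonzero $\omega\in\Lambda^kW$ fixed by the stabilizer of a partition. For $k=1$ this is impossible, because the stabilizer is transitive on clients.

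For $k\ge2$, consider an entry $\omega(i_1,\dots,i_k)$ with distinct indices. If two indices share a tier, transpose them. Otherwise, exchange the tiers of $i_1$ and $i_2$ by an involution taking $i_1$ to $i_2$. Either permutation fixes the partition and negates the entry, so $\omega=0$. ∎

**Theorem B.2.** *For equal tiers, $\sum_{i<j}\mathbb E_P\,d_{ij}(P)^2\ge2n\Delta^2$, and (2) holds.*

*Proof.* By (O1) and (O2), $\Psi=\mathrm{Ow}-\phi$ lies in $V\otimes W$, and $\|\Psi\|^2=n\Delta^2$. Put

$$\mathcal A=\sum_{i<j}(1-\tau_{ij})\otimes(1-\tau_{ij}),$$

where $\tau_{ij}$ transposes $i$ and $j$. On $\mathbb R^n$ we have $1-\tau_{ij}=(e_i-e_j)(e_i-e_j)^\top$. Therefore

$$\langle\Psi,\mathcal A\Psi\rangle=\sum_{i<j}\mathbb E\big[D_{ij}\,(1-\tau_{ij})D_{ij}\big]=\tfrac12\sum_{i<j}\mathbb E\,d_{ij}^2.$$

The total content of $W$ is $\binom n2-n$. Expanding $\mathcal A$ shows that it acts on a constituent $S^\nu\subseteq S^\lambda\otimes W$ as the scalar

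$$\tbinom n2-c(\lambda)-\big[\tbinom n2-n\big]+c(\nu)=n-c(\lambda)+c(\nu).$$

Let $\lambda$ have $\ell$ rows. The removed box has content at most $\lambda_1-1$, and the added box has content at least $-\ell$. The scalar is thus at least $n-(\lambda_1+\ell-1)$, the number of boxes outside the first row and column. By Lemma B.1 this is at least 1 for every $\lambda$ occurring in $V$, which proves the inequality.

Each tiering has at most $n(n-m)/2$ pairs with nonzero defect, so $\delta^2(n-m)\ge4\Delta^2$. Lemma A.4 completes (2). ∎

### B.2 A potential, and the exact two-tier margin

Hart & Mas-Colell (1989) show that every game $u$ has a set function $h$ with $\phi_i(u|_A)=h(A)-h(A-i)$ for all $A$ and all $i\in A$.

**Lemma B.3** (Potential between two tiers). *Fix all tiers except two, and let $U$ be the union of those two. There is a function $\Phi$ such that, for each split $(A,B)$ of $U$ into the two tiers and all $i\in A$, $j\in B$,*

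$$D_{ij}(P)=\Phi(A)-\Phi(A-i+j)+\tfrac12d_{ij}(P).\tag{6}$$

*Proof.* Reversal matches the compatible orders in which $A$ precedes $B$ with those in which $B$ precedes $A$. By (O4), the Owen value of a client in $U$ is therefore its mean marginal contribution in $\bar v$, given that its own tier is the first of the two.

Let $Q$ be the union of the tiers that precede both. Its law depends neither on the split nor on which of the two comes first. Put $u(R)=\mathbb E[\bar v(Q\cup R)-\bar v(Q)]$ for $R\subseteq U$, and let $h$ be the potential of $u$. The Owen values are $h(A)-h(A-i)$ on $A$ and $h(B)-h(B-j)$ on $B$.

With $A'=A-i+j$ and $B'=B-j+i$, this gives

$$\begin{aligned}D_{ij}(P)&=h(A)-h(A-i)-h(B)+h(B-j),\\ D_{ij}(P^{ij})&=h(B')-h(B-j)-h(A')+h(A-i).\end{aligned}$$

Set $\Phi(A)=\frac12[h(A)-h(U\setminus A)]$. Half the sum of the two lines is $\Phi(A)-\Phi(A')$, and half their difference is $d_{ij}(P)/2$. ∎

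**Theorem B.4.** *For $G=2$, formula (3) holds. Algorithm 1 halts for all qualities, starting tierings and choices of swaps if and only if $b\ge b^*$.*

*Proof.* Let $\beta$ be the right side of (3). Lemma A.4 gives $b^*\ge\beta$.

Let $b\ge\beta$ and $F(P)=\theta(P_1)+\Phi(P_1)$. By (6), each swap made by the algorithm satisfies

$$F(P^{ij})-F(P)=s_j(P)-s_i(P)+\tfrac12d_{ij}(P)>b-\beta\ge0.$$

No tiering repeats, so the algorithm halts at a $b$-consistent tiering. Hence $b^*=\beta$. If $b<b^*$, some qualities admit no tiering at which it can halt. ∎

### B.3 Three or more tiers

**Intuition.** By definition, $\delta$ controls $D_{ij}$ only when $i$ and $j$ exchange seats with each other. Equation (6) extends this control to every exchange.

**Lemma B.5.** *For equal tiers with $m\ge3$, any swap changes any $D_{ij}$ by at most $22\delta$.*

*Proof.* Fix a tier $A$ and a client $l\notin A$, and put $X=A+l$. For $w\in X$, let $P^w$ have $X-w$ in place of $A$ and $w$ in the seat of $l$. Apply (6) to both terms of $D_{ij}=D_{iw}-D_{jw}$. For all $i,j,w\in X$,

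$$\big|D_{ij}(P^w)-\Phi(X-j)+\Phi(X-i)\big|\le\delta.$$

So exchanging $l$ with a member of $A$ changes $D_{ij}$ by at most $2\delta$ whenever $i,j\in A+l$. Call such a swap *near*.

Suppose $i,j\in A$ and a swap moves neither of them. If it involves $A$, it is near or trivial. Otherwise it is a product of three near swaps through a third seat of $A$. It therefore changes $D_{ij}$ by at most $6\delta$.

Finally, consider any swap of $k$ and $l$. If $\{k,l\}=\{i,j\}$, the change is at most $\delta$. Otherwise we may assume $i\notin\{k,l\}$. In each of $P$ and $P^{kl}$, at most one near swap brings $j$ into the tier of $i$ without moving $i$. The two resulting tierings agree on $i,j$ and differ on at most four other clients. At most three swaps among those clients join them. The total change is at most $2\cdot2\delta+3\cdot6\delta=22\delta$. ∎

**Theorem B.6.** *For equal tiers with $G,m\ge3$, the bounds (4) hold.*

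*Proof of the upper bound.* Fix $\theta$ and $\varepsilon>0$. Let $Z_1,\dots,Z_n$ be independent and uniform on $[0,\varepsilon]$. Let $P_x$ be the tiering sorted by $x+Z$, with ties broken by index. The map $x\mapsto\theta+\mathbb E\,\psi(P_x)$ is continuous and bounded, so by Brouwer's theorem it has a fixed point $x$.

Changing one $Z_i$ changes $P_x$ by at most $G-1$ swaps. By Lemma B.5, it changes each score difference by at most $c=22(G-1)\delta$. McDiarmid's (1989) inequality gives

$$\Pr\big(|D_{ij}(P_x)-\mathbb E D_{ij}(P_x)|\ge t\big)\le2\exp\big(-2t^2/(nc^2)\big).$$

Take $t=c\sqrt{n\ln n}$. By a union bound over the $\binom n2$ pairs, some outcome $P$ has all these deviations below $t$. If $i$ is above $j$ in $P$, then $x_i-x_j\ge-\varepsilon$, so $s_i(P)-s_j(P)\ge-\varepsilon-t$. Letting $\varepsilon\to0$ gives $b^*\le t$.

*Proof of the lower bound.* Let $k$ be a power of two with $m/6<k\le m/3$, and let $H$ be a $k\times k$ Hadamard matrix. Use the twin game $v_H$ of Section 5.2, for which $\delta\le2/3$.

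*Step 1: a shift.* Put $R=k^{3/2}/(6e)$. Since $|\det H|=k^{k/2}$, for each fixed $\eta$ the set $\{\zeta:\|H(\zeta-\eta)\|_1<R\}$ has volume

$$\frac{(2R)^k}{k!\,k^{k/2}}=\frac{k^k}{k!\,(3e)^k}<3^{-k}.$$

So some $\zeta\in[-\frac12,\frac12]^k$ satisfies $\|H(\zeta-\eta)\|_1\ge R$ for all $\eta\in\{-1,0,1\}^k$.

*Step 2: qualities.* Give $x_r^\pm$ quality $\pm(H\zeta)_r/6$, and give all other clients quality zero. Apply Lemma A.3 with $b=b^*$ and these five classes, in order:

1. $m-k$ clients, including every $z_r^+$;
2. the $2k$ clients $x_r^\pm$;
3. $m-2k$ clients, including every $z_r^-$;
4. the $2k$ clients $y_r^\pm$;
5. all remaining clients.

Take a $b$-consistent tiering. Class 2 is split evenly between tiers 1 and 2, and class 4 is split evenly between tiers 2 and 3. Hence, for some $\sigma,\eta\in\{-1,0,1\}^k$,

$$u_{z_r}=e_1-e_2,\qquad u_{x_r}=\sigma_r(e_1-e_2),\qquad u_{y_r}=\eta_r(e_2-e_3).$$

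Put $p=H(\zeta-\eta)$ and $q=H^\top\sigma$. By (5), relative to their class constants, $x_r^\pm$ scores $\pm p_r/6$ and $y_r^\pm$ scores $\pm q_r/3$. Also,

$$\langle\sigma,p\rangle+\langle\eta-\zeta,q\rangle=0.\tag{7}$$

*Step 3: consistency.* In each of classes 2 and 4, at most $k$ relative scores are positive. A member scoring above $b$ must be in the upper half, since otherwise it and all $k$ upper members would score positively. Likewise, a member scoring below $-b$ must be in the lower half.

Thus $\sigma_r=\operatorname{sign}p_r$ when $|p_r|>6b$, and $\eta_r=\operatorname{sign}q_r$ when $|q_r|>3b$. In every case,

$$\sigma_rp_r\ge|p_r|-12b,\qquad(\eta_r-\zeta_r)q_r\ge-\tfrac92b.$$

Summing and using (7) gives $\frac{33}2kb\ge\|p\|_1\ge R$. Therefore

$$b^*\ge\frac{\sqrt k}{99e}>\frac{\sqrt m}{660}\ge\frac{\delta\sqrt m}{440}.$$

Finally, $\delta>0$, since otherwise Lemma B.5 would make the score tier-free and give $b^*=0$. ∎
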